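\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of Asymptotic Normality for Heterogeneous Treatment Effects with Machine Learning Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Scheidegger, Guo and B\"uhlmann that their kernel-smoothed instrumental variable (IV) estimator of a heterogeneous treatment effect is asymptotically normal. As in the original result, the instrument is learned from the data and may weaken as the sample grows. The proof rests on one expansion of the score at a parameter shifted by a fixed number of standard errors, and needs no separate analysis of the estimator's denominator. The same expansion validates the weak-IV robust confidence sets. It also shows that the variance estimator is consistent without the $L_4$ convergence rates assumed previously.
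\end{abstract}

\section{Introduction}
Causal effects estimated from observational data are often both confounded and heterogeneous. Consider the effect of price on demand. Prices react to unobserved demand shocks, which calls for an instrument such as a cost shifter, and the response to price may change with household income. Scheidegger, Guo and B\"uhlmann \cite{SGB} address such questions in the model
\begin{equation}\label{eq_Model}
Y=\beta(V)D+g(X)+\epsilon,\qquad \E[\epsilon|Z,X]=0,
\end{equation}
with response $Y$, treatment $D$, covariates $X$, instrument $Z$ and a real-valued function $V$ of the covariates. They learn the instrument $\E[D|Z,X]$ by machine learning, partial out $X$, and localize at $V=v$ with a kernel. Their main result \cite[Theorem 8]{SGB} says that the resulting estimator $\hat\beta(v)$ is asymptotically normal.

\subsection{Our Contribution}
We prove this result by a shorter route. The only earlier proof that we know is the one in \cite[Appendices D.1 and D.3]{SGB}. It treats the numerator and the denominator of $\hat\beta(v)-\beta(v)$ in turn. Each gets a limit theorem with known nuisance functions and a lemma on the effect of estimating them, and these lemmas involve fifteen remainder sums. The two variance estimators take fifteen more.

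We use one limit theorem and one remainder. Let $\psi(t)\in\mathbb R^N$ be the vector of normalized scores at the parameter value lying $t$ standard errors above $\beta(v)$. Let $\xi$ be the version of $\psi(0)$ with known nuisance functions. We show that for each fixed $t$,
\begin{equation}\label{eq_Idea}
\sum_{i=1}^N(\psi_i(t)-\xi_i)=-t+o_P(1),\qquad \sum_{i=1}^N(\psi_i(t)-\xi_i)^2=o_P(1).
\end{equation}
The shift costs almost no work. Smoothing already forces us to handle the small discrepancy $\beta(V)-\beta(v)$, and the shift only adds a small constant to it. Both parts of \eqref{eq_Idea} come from one elementary inequality, which needs the mean of the remainder, an $L_2$ bound on one piece of it and an $L_1$ bound on the other.

Everything else follows because $\psi(t)$ is affine in $t$. The standardized estimator is the root of $t\mapsto\sum_i\psi_i(t)$, so the cases $t=0$ and $t=1$ determine its limit. These two cases also control $\psi$ at that random root, which is what variance estimation requires. We thus obtain all four theorems of \cite{SGB}, and we do not need the additional $L_4$ rates of \cite[Theorem 9]{SGB}. The only limit theorems we quote are those of Lyapunov and Slutsky.

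\subsection{Cross-Fitting and Machine Learning Instruments}
The model, the estimators and the assumptions below are taken from \cite{SGB}. Learned instruments appear earlier in \cite{Belloni,ChenChenLewis,Ahrens}, and kernel smoothing of debiased scores in \cite{Fan,Zimmert}. Conditioning on the training folds is the basic device of double/debiased machine learning \cite{DML}. It is also standard to bound the linear errors in a product of residuals in $L_2$ and the bilinear error by the Cauchy--Schwarz inequality; see \cite{DML,ShahPeters}. Reusing these bounds for sums of squares is done in \cite[Appendix D.2]{SGB}, at the true parameter.

The closest general theorems do not apply directly. The theory in \cite{DML} concerns $\sqrt N$-consistent estimators whose Jacobian is bounded away from zero. The finite sample theorem of \cite{CNS} allows kernel localization, but is stated for linear functionals with a bounded Riesz representer. Among recent works, Yu \cite{Yu} shows that the score with a learned instrument loses Neyman orthogonality under heterogeneous effects. The term $\E[wbF\delta]$ in \eqref{eq_Mean} below is a localized instance of this. Confidence sets of Anderson--Rubin type \cite{AR} with estimated nuisance functions are studied for global parameters in \cite{Smucler,Meng}.

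\subsection{Local Expansions of Estimating Equations}
Finding the limit law of a root by evaluating the estimating function at deterministic local shifts is a classical idea. It is used by Huber \cite{Huber} for location estimators, and the first half of \eqref{eq_Idea} is an asymptotic linearity statement in the sense of Jure\v{c}kov\'a \cite{Jureckova}. What we add is the observation that the assumptions of \cite{SGB} give such an expansion directly, for the sum and the Euclidean norm of the scores at once.

\subsection{Outline}
Section \ref{sec_Het} recalls the estimators and states the theorems, and Section \ref{sec_Discussion} discusses their scope. Appendix \ref{app_Tech} lists the technical conditions. The proofs are in Appendix \ref{app_Proofs}. Appendix \ref{app_Support} is an extension to kernels that reach beyond the support of $V$.

\subsection{Notation}
The distribution of the data may depend on $N$, and all limits are taken as $N\to\infty$. Constants, including those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $N$. The relation $a_N\ll b_N$ stands for $a_N=o(b_N)$. We denote the Euclidean norm by $|\cdot|_2$ and the $L_p$ norm by $\|\cdot\|_p$. Variables without an index refer to a generic observation. In norms and expectations of such variables, fitted functions are held fixed, so the result is a function of the training data.

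\section{Heterogeneous Treatment Effect}\label{sec_Het}
Let $(Y_i,D_i,X_i,Z_i)$, $i=1,\ldots,N$, be i.i.d.\ observations from \eqref{eq_Model}, and fix $v\in\mathbb R$. The nuisance functions are
$$f(Z,X)=\E[D|Z,X],\qquad \phi(X)=\E[D|X],\qquad l(X)=\E[Y|X].$$
We abbreviate
$$U=D-\phi(X),\qquad F=f(Z,X)-\phi(X),\qquad b=\beta(V)-\beta(v).$$
\begin{assumption}\label{ass_Model}
\leavevmode
\begin{enumerate}
\item $\E[F^2|V=v]>0$ and $\E[\epsilon|Z,X]=0$.
\item $V$ is a measurable function of $X$ and has a Lebesgue density $p_V$.
\end{enumerate}
\end{assumption}
Since $l(X)=\beta(V)\phi(X)+g(X)$, we have the identities
\begin{equation}\label{eq_Identities}
Y-l(X)=\beta(V)U+\epsilon,\qquad \E[\epsilon|Z,X]=0,\qquad \E[U|Z,X]=F,\qquad \E[F|X]=0.
\end{equation}

\subsection{Estimators}
Split the indices, independently of the data, into a fixed number of folds $I_1,\ldots,I_L$ of size $n=N/L$. From the observations outside $I_k$, fit estimates $\hat f^k$ of $f$ and $\hat l^k$ of $l$, and two estimates $\hat\phi_1^k,\hat\phi_2^k$ of $\phi$. For $i\in I_k$, put
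$$R_{Y,i}=Y_i-\hat l^k(X_i),\qquad R_{D,i}=D_i-\hat\phi_1^k(X_i),\qquad R_{f,i}=\hat f^k(Z_i,X_i)-\hat\phi_2^k(X_i).$$
Observations receive the weight $w=K((V-v)/h)$, for a kernel $K$ and a bandwidth $h>0$.
\begin{assumption}\label{ass_Kernel}
\leavevmode
\begin{enumerate}
\item $K$ is a bounded, symmetric probability density with $\int u^2K(u)\,\mathrm du<\infty$.
\item $h\ll N^{-1/5}$.
\end{enumerate}
\end{assumption}
The estimators of $\beta(v)$ and of its asymptotic variance are
$$\hat\beta(v)=\frac{\sum_i w_iR_{Y,i}R_{f,i}}{\sum_i w_iR_{D,i}R_{f,i}},\qquad
\hat\sigma^2(v)=\frac{\frac1{Nh}\sum_i w_i^2(R_{Y,i}-\hat\beta(v)R_{D,i})^2R_{f,i}^2}{\left(\frac1{Nh}\sum_i w_iR_{D,i}R_{f,i}\right)^2}.$$

\subsection{Theory}
For a random variable $T$, let $\rho_T(x)=\E[T|V=x]\,p_V(x)$. Define
$$s^2=\rho_{\epsilon^2F^2}(v)\int K(u)^2\,\mathrm du,\qquad m=\rho_{F^2}(v).$$
The number $s$, called $\sigma_Q(v)$ in \cite{SGB}, measures the strength of the instrument at $v$ and may tend to zero. The next assumption is Assumption 5 of \cite{SGB} in condensed notation.
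\begin{assumption}\label{ass_Rates}
For every $k$, every $\Delta\in\{f-\hat f^k,\,\phi-\hat\phi_2^k\}$ and every $\Gamma\in\{l-\hat l^k,\,\phi-\hat\phi_1^k\}$:
\begin{enumerate}
\item $\|\Delta\|_2=o_P(sN^{-1/2}h^{-1})$.
\item $\|\Delta\|_2=o_P(s\sqrt h)$.
\item $\|\Delta\|_2\|\Gamma\|_2=o_P(s\sqrt{h/N})$.
\item $\E[\epsilon^2|Z,X]\le C$ almost surely, for a constant $C$.
\item There are conjugate exponents $p,q\in[1,\infty]$, which may differ for the two choices of $\Gamma$, with $\|\E[F^2|X]\|_p\lesssim s^2$ and $\|\Gamma\|_{2q}=o_P(\sqrt h)$.
\end{enumerate}
\end{assumption}
The smoothness and moment conditions are collected in Assumption \ref{ass_Reg} in Appendix \ref{app_Tech}, and form a subset of those in \cite{SGB}. We also record there two conventions that the original proof uses implicitly: $\beta(v)$ stays bounded as $N$ grows, and the smoothness holds across the window of the kernel. Remark \ref{rmk_Conventions} shows that the theorem fails if either is omitted.

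\begin{theorem}[{\cite[Theorem 8]{SGB}}]\label{thm_Main}
Let Assumptions \ref{ass_Model}--\ref{ass_Reg} hold. Suppose also that
\begin{equation}\label{eq_Extra}
Nhs^2\to\infty\qquad\text{and}\qquad\|\Delta\|_2=o_P(s^2\sqrt h)\ \text{ for every $\Delta$ in Assumption \ref{ass_Rates}.}
\end{equation}
Then $\sqrt{Nh}\,(\hat\beta(v)-\beta(v))/\sigma(v)\to\mathcal N(0,1)$ in distribution, where
$$\sigma^2(v)=\frac{\E[\epsilon^2F^2|V=v]\int K(u)^2\,\mathrm du}{\E[UF|V=v]^2\,p_V(v)}=\frac{s^2}{m^2}.$$
\end{theorem}
The same conditions suffice for estimating the variance.
\begin{theorem}\label{thm_Var}
In the setting of Theorem \ref{thm_Main}, $\hat\sigma^2(v)/\sigma^2(v)\to1$ in probability.
\end{theorem}
In \cite[Theorem 9]{SGB}, this is proved under the further hypothesis $\|\Delta\|_4=O_P(sh^{1/4})$.

\subsubsection{Robust Confidence Sets}
For $\gamma\in\mathbb R$, let
$$\hat Q(\gamma)=\frac1{Nh}\sum_i w_i(R_{Y,i}-\gamma R_{D,i})R_{f,i},\qquad
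\widehat{SE}^2(\gamma)=\frac1{Nh}\sum_i w_i^2(R_{Y,i}-\gamma R_{D,i})^2R_{f,i}^2-h\hat Q(\gamma)^2.$$
The robust confidence set consists of all $\gamma$ with $\sqrt{Nh}\,|\hat Q(\gamma)|\le z_{1-\alpha/2}\widehat{SE}(\gamma)$, where $z_{1-\alpha/2}$ is the standard normal quantile. By the next theorem, its coverage tends to $1-\alpha$ even without \eqref{eq_Extra}.
\begin{theorem}[{\cite[Theorems 11 and 12]{SGB}}]\label{thm_Rob}
Let Assumptions \ref{ass_Model}--\ref{ass_Reg} hold. Then $\sqrt{Nh}\,\hat Q(\beta(v))/s\to\mathcal N(0,1)$ in distribution and $\widehat{SE}^2(\beta(v))/s^2\to1$ in probability.
\end{theorem}

\section{Discussion}\label{sec_Discussion}
The proof explains why the point estimator needs more assumptions than the robust confidence set. Coverage of the robust set uses \eqref{eq_Idea} only at $t=0$, and condition \eqref{eq_Extra} is what allows us to move to $t\ne0$. Its second half enters a single term. If $\Var(D|Z,X)$ is bounded, as it is for a binary treatment, that half can be dropped from Theorems \ref{thm_Main} and \ref{thm_Var}; see Remark \ref{rmk_Bounded}.

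We have not weakened the rates in Assumption \ref{ass_Rates}, so the accuracy of the machine learners still limits how weak the instrument may be. The results are also pointwise in $v$. Confidence bands would require a version of \eqref{eq_Idea} that is uniform in $v$, which we do not pursue here.

\appendix
\section{Technical Conditions}\label{app_Tech}
\begin{assumption}\label{ass_Reg}
\leavevmode
\begin{enumerate}
\item $p_V(v)\gtrsim1$, $\ \E[F^2|V=v]\asymp s^2$ and $\E[U^2F^2|V=v]\lesssim s^2$.
\item For each $T$ in the table, $\rho_T$ is twice differentiable on the support of $V$, with $\sup|\rho_T''|\lesssim a_T$.
$$\begin{array}{c|cccccc}
T& bF^2&\epsilon^2F^2&b^2U^2F^2&b^2U^2&F^2&U^2F^2\\\hline
a_T& s&s^2&s^2&1&s^2&s^2
\end{array}$$
\item $\E[w^4(\epsilon+bU)^4F^4]\ll Nh^2s^4$.
\item $\E[w^2U^4]\lesssim h$.
\end{enumerate}
\end{assumption}
In order, these are assertions 1--3; 4, 5 and 7--10; 13; and 14 of \cite[Assumption 6]{SGB}. We do not use assertions 6, 11 and 12 of that assumption. Our assertion 1 implies
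\begin{equation}\label{eq_m}
s^2\lesssim m,\qquad \rho_{U^2F^2}(v)\lesssim m.
\end{equation}
Assumption \ref{ass_Reg} is always read with the following conventions.
\begin{description}
\item[(C1)] $\beta(v)=O(1)$. This is automatic if $\beta$ does not depend on $N$. It is used in \cite[Appendix D.1.2]{SGB}, where the factor $\beta(v)$ is dropped from the remainder sums.
\item[(C2)] The differentiability and the bounds in assertion 2 hold on an interval containing every $x$ with $K((x-v)/h)>0$. This is used in \cite[Appendix D.5]{SGB}, where Taylor's formula is applied at all such $x$.
\end{description}
Convention (C2) holds if the support of $V$ is $\mathbb R$. It also holds for large $N$ if $K$ has compact support and the support of $V$ contains a fixed neighborhood of $v$. Appendix \ref{app_Support} gives an alternative that allows any kernel.

\begin{remark}\label{rmk_Conventions}
Neither convention can simply be omitted. Let $X=V$, $Z$ and $\epsilon$ be independent, with $Z$ and $\epsilon$ uniform on $\{-1,1\}$. Take $D=Z+\epsilon$, $g=0$, $v=0$, $h=N^{-1/3}$ and the uniform kernel on $[-1,1]$. Then $F=Z$ and $\phi=l=0$ for any constant function $\beta$.

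For (C1), let $V$ be standard normal, $\beta\equiv N$ and $\hat\phi_1^k\equiv1/N$, and let the other estimates be exact. Then $R_Y-\beta(v)R_D=\epsilon+1$, whose second moment is twice that of $\epsilon$.

For (C2), let $V$ be uniform on $[0,1]$, $\beta\equiv0$, and let all estimates be exact. Half of the window is empty, which halves both the denominator and the variance of the numerator.

In both examples all other hypotheses hold, and the limit in Theorem \ref{thm_Main} is $\mathcal N(0,2)$.
\end{remark}

\section{Proofs for Section \ref{sec_Het}}\label{app_Proofs}
Let $\tau=\sigma(v)/\sqrt{Nh}=s/(m\sqrt{Nh})$ be the standard error. For $t\in\mathbb R$, define vectors in $\mathbb R^N$ by
$$\psi_i(t)=\frac{w_i\bigl(R_{Y,i}-(\beta(v)+t\tau)R_{D,i}\bigr)R_{f,i}}{s\sqrt{Nh}},\qquad
\xi_i=\frac{w_i(\epsilon_i+b_iU_i)F_i}{s\sqrt{Nh}},\qquad r(t)=\psi(t)-\xi,$$
and put $S(t)=\sum_i\psi_i(t)$. Two elementary facts, Lemmas \ref{lem_Kernel} and \ref{lem_Sum}, are proved in Section \ref{sec_Lemmas}.

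\subsection{Proof of Theorem \ref{thm_Main}}
We need a limit theorem for $\xi$ and the expansion \eqref{eq_Idea}.
\begin{lemma}\label{lem_Oracle}
Under Assumptions \ref{ass_Model}, \ref{ass_Kernel} and \ref{ass_Reg}, $\sum_i\xi_i\to\mathcal N(0,1)$ in distribution and $|\xi|_2\to1$ in probability.
\end{lemma}
\begin{lemma}\label{lem_Expansion}
Let Assumptions \ref{ass_Model}--\ref{ass_Reg} hold and fix $t\in\mathbb R$. If $t\ne0$, assume also \eqref{eq_Extra}. Then
$$\sum_i r_i(t)=-t+o_P(1)\qquad\text{and}\qquad|r(t)|_2=o_P(1).$$
\end{lemma}
By definition, $S(t)=S(0)-t\Lambda$ with $\Lambda=(Nhm)^{-1}\sum_iw_iR_{D,i}R_{f,i}$. Lemma \ref{lem_Expansion} at $t=0$ and $t=1$ gives
$$S(0)=\sum_i\xi_i+o_P(1),\qquad \Lambda=S(0)-S(1)=1+o_P(1).$$
Hence $\hat\beta(v)$ is well defined with probability tending to one, and by Lemma \ref{lem_Oracle} and Slutsky's theorem,
$$\hat t:=\frac{\hat\beta(v)-\beta(v)}{\tau}=\frac{S(0)}{\Lambda}\to\mathcal N(0,1)$$
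in distribution. \qed

\subsubsection{Proof of Lemma \ref{lem_Oracle}}
By \eqref{eq_Identities}, Lemma \ref{lem_Kernel} and the triangle inequality,
$$N\E[\xi_1]=\frac{\sqrt N\,\E[wbF^2]}{s\sqrt h}=O(\sqrt{Nh^5})\to0,\qquad
\sqrt N\,\|\xi_1\|_2=\frac{\|w\epsilon F+wbUF\|_2}{s\sqrt h}\to1.$$
Assertion 3 of Assumption \ref{ass_Reg} says that $N\E[\xi_1^4]\to0$. So Lyapunov's central limit theorem with fourth moments gives the first claim. The second holds because $|\xi|_2^2$ has mean tending to one and variance at most $N\E[\xi_1^4]$. \qed

\subsubsection{Proof of Lemma \ref{lem_Expansion}}
Fix a fold $I_k$, and condition on the partition and on the training of that fold's nuisance estimates. The fitted functions are then deterministic, and the observations in $I_k$ are i.i.d. Put $\theta=t\tau$. Since $\tau\lesssim1/(s\sqrt{Nh})$ by \eqref{eq_m}, we have $\theta\to0$. The estimation errors enter only through
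$$\delta=(\phi-\hat\phi_2^k)-(f-\hat f^k),\qquad c=(l-\hat l^k)-(\beta(v)+\theta)(\phi-\hat\phi_1^k),$$
which are functions of $(Z,X)$ and of $X$, respectively. Every rate assumed for $\|\Delta\|_2$ holds for $\|\delta\|_2$. H\"older's inequality gives $\|\Gamma F\|_2^2\le\|\Gamma\|_{2q}^2\|\E[F^2|X]\|_p$. As $\beta(v)+\theta$ is bounded, Assumption \ref{ass_Rates} therefore yields
\begin{equation}\label{eq_Rates}
\|cF\|_2+\|\delta\|_2=o_P(s\sqrt h),\qquad (h^{3/2}+\|c\|_2)\|\delta\|_2=o_P(s\sqrt{h/N}).
\end{equation}

By \eqref{eq_Identities}, the two residual factors in $\psi(t)$ are $\epsilon+bU+c-\theta U$ and $F+\delta$. Let $\bar U=U\mathbf 1\{|U|\le1\}$, so that $|U-\bar U|\le U^2$. For $i\in I_k$, we get $s\sqrt{Nh}\,r_i(t)=A_i+B_i$, where
$$A=w(c-\theta U)F+w(\epsilon-\theta\bar U)\delta,\qquad B=w\bigl(bU+c-\theta(U-\bar U)\bigr)\delta.$$
Lemma \ref{lem_Kernel}, assertion 4 of Assumption \ref{ass_Reg} and \eqref{eq_m} give $\|wbU\|_2\lesssim h^{3/2}$ and
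$$\tau\bigl(\|wUF\|_2+\|wF\|_2\bigr)\lesssim\tau\sqrt{hm}\lesssim\frac1{\sqrt N},\qquad
\tau\|wU^2\|_2\lesssim\tau\sqrt h\lesssim\frac1{s\sqrt N}.$$
We bound $A$ using that $w$, $\theta\bar U$ and $\E[\epsilon^2|Z,X]$ are bounded, and $B$ using the Cauchy--Schwarz inequality. With \eqref{eq_Rates}, and \eqref{eq_Extra} if $t\neq0$, this gives
\begin{align}
\|A\|_2&\lesssim\|cF\|_2+\frac{|t|}{\sqrt N}+\|\delta\|_2=o_P(s\sqrt h),\label{eq_A}\\
\|B\|_1&\lesssim\Bigl(h^{3/2}+\|c\|_2+\frac{|t|}{s\sqrt N}\Bigr)\|\delta\|_2=o_P(s\sqrt{h/N}).\label{eq_B}
\end{align}
In particular, all terms of $A$ and $B$ are integrable with probability tending to one. By \eqref{eq_Identities}, the terms $wcF$ and $w\epsilon\delta$ of $A+B$ have mean zero, and $U$ may be replaced by $F$ in the means of the others. Thus
\begin{equation}\label{eq_Mean}
\E[A+B]=-\theta\,\E[wF^2]+\E[w(bF+c-\theta F)\delta]=(-t+o_P(1))\,s\sqrt{h/N}.
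\end{equation}
For the last step, $\E[wF^2]=hm(1+o(1))$ by Lemma \ref{lem_Kernel}, and $\tau hm=s\sqrt{h/N}$. Since $\|wbF\|_2\le\|wbU\|_2$, the second expectation is at most a constant times $(h^{3/2}+\|c\|_2+|t|/\sqrt N)\|\delta\|_2$ in absolute value, which is $o_P(s\sqrt{h/N})$ by \eqref{eq_Rates}.

Insert \eqref{eq_A}--\eqref{eq_Mean} into Lemma \ref{lem_Sum} and divide by $s\sqrt{Nh}$. This shows that
$$M_k=\Bigl|\sum_{i\in I_k}r_i(t)+\frac tL\Bigr|+\Bigl(\sum_{i\in I_k}r_i(t)^2\Bigr)^{1/2}$$
has conditional mean $\mu_k=o_P(1)$. By the conditional Markov inequality, $\Prob(M_k>\eta)\le\E[\min(1,\mu_k/\eta)]\to0$ for every $\eta>0$. Summing over the $L$ folds proves both claims. \qed

\begin{remark}\label{rmk_Bounded}
If $\Var(D|Z,X)$ is bounded by a constant, take $\bar U=U-F$ instead. Then $\|\bar U\delta\|_2\lesssim\|\delta\|_2$, so \eqref{eq_A} still holds. Since now $U-\bar U=F$, the term $|t|/(s\sqrt N)$ in \eqref{eq_B} is replaced by $|t|/\sqrt N$. The second half of \eqref{eq_Extra} and assertion 4 of Assumption \ref{ass_Reg} are then not needed.
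\end{remark}

\subsection{Proof of Theorem \ref{thm_Var}}
The definitions give $\hat\sigma^2(v)/\sigma^2(v)=|\psi(\hat t)|_2^2/\Lambda^2$. Because $\psi$ is affine and $\hat t=O_P(1)$, Lemma \ref{lem_Expansion} yields
$$|\psi(\hat t)-\xi|_2=|(1-\hat t)\,r(0)+\hat t\,r(1)|_2=o_P(1).$$
Both $|\xi|_2$ and $\Lambda$ tend to one in probability, and the claim follows. \qed

\subsection{Proof of Theorem \ref{thm_Rob}}
We have $\sqrt{Nh}\,\hat Q(\beta(v))/s=S(0)$ and $\widehat{SE}^2(\beta(v))/s^2=|\psi(0)|_2^2-S(0)^2/N$. Apply Lemma \ref{lem_Oracle} and the case $t=0$ of Lemma \ref{lem_Expansion}. \qed

\subsection{Some Lemmas}\label{sec_Lemmas}
\begin{lemma}\label{lem_Kernel}
Under Assumptions \ref{ass_Model}, \ref{ass_Kernel} and \ref{ass_Reg},
\begin{gather*}
\E[wF^2]=hm(1+o(1)),\qquad |\E[wbF^2]|\lesssim sh^3,\qquad \|w\epsilon F\|_2^2=hs^2(1+o(1)),\\
\|wbUF\|_2^2\lesssim s^2h^3,\qquad \|wbU\|_2^2\lesssim h^3,\qquad \|wUF\|_2^2+\|wF\|_2^2\lesssim hm.
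\end{gather*}
\end{lemma}
\begin{proof}
Let $T$ be an entry of the table in Assumption \ref{ass_Reg}. Whenever $K(x/h)>0$, Taylor's formula and (C2) give
\begin{equation}\label{eq_SecondDiff}
|\rho_T(v+x)+\rho_T(v-x)-2\rho_T(v)|\lesssim a_Tx^2.
\end{equation}
For $j=1,2$, the function $K^j$ is symmetric and has a finite second moment. Hence
$$\frac{\E[w^jT]}{h}=\int K(u)^j\,\frac{\rho_T(v+hu)+\rho_T(v-hu)}2\,\mathrm du=\rho_T(v)\int K(u)^j\,\mathrm du+O(a_Th^2).$$
Now use \eqref{eq_m} and the fact that $\rho_T(v)=0$ if $T$ contains the factor $b$.
\end{proof}

\begin{lemma}\label{lem_Sum}
Let $(A_i,B_i)$, $i=1,\ldots,n$, be i.i.d.\ copies of $(A,B)$, with $A\in L_2$ and $B\in L_1$. Then
$$\E\Bigl|\sum_{i=1}^n(A_i+B_i)-n\E[A+B]\Bigr|+\E\Bigl[\Bigl(\sum_{i=1}^n(A_i+B_i)^2\Bigr)^{1/2}\Bigr]\le2\sqrt n\,\|A\|_2+3n\|B\|_1.$$
\end{lemma}
\begin{proof}
The left side is subadditive, so we may treat $A$ and $B$ separately. For $A$, each term is at most $\sqrt n\|A\|_2$ by Jensen's inequality. For $B$, the triangle inequality bounds the terms by $2n\|B\|_1$ and $n\|B\|_1$.
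\end{proof}

\section{Kernels Reaching Beyond the Support}\label{app_Support}
Theorems \ref{thm_Main}--\ref{thm_Rob} remain true if (C2) is replaced by the condition that the support of $V$ is an interval containing $[v-d,v+d]$ for a constant $d>0$. This covers, for example, a Gaussian kernel with a uniformly distributed $V$.

Convention (C2) was used only for \eqref{eq_SecondDiff}, which still holds for $|x|\le d$. Since $\rho_T$ vanishes outside the support, Taylor's formula extends it to $|x|>d$ once we know that
$$|\rho_T(v)|+|\rho_T'(v)|\lesssim a_T.$$
For the values at $v$, Taylor's formula and assertion 5 of Assumption \ref{ass_Rates} give
$$2dm-O(s^2)\le\int_{v-d}^{v+d}\rho_{F^2}(x)\,\mathrm dx\le\E[F^2]\lesssim s^2.$$
So $m\lesssim s^2$, and $|\rho_T(v)|\lesssim a_T$ follows for all six $T$ from \eqref{eq_m} and the definitions of $s$ and $b$. For the five nonnegative $T$, the derivative is bounded by means of
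$$0\le\rho_T(v\pm d)\le\rho_T(v)\pm d\rho_T'(v)+O(a_T).$$
Finally, $\E[F^2|V]\le\E[U^2|V]$ gives $\rho_{bF^2}^2\le\rho_{b^2U^2}\,\rho_{F^2}$ almost everywhere, and by continuity on the whole support. Thus $|\rho_{bF^2}(v+d)|\lesssim s$, and Taylor's formula gives $|\rho_{bF^2}'(v)|\lesssim s$.

\end{document}
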